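\documentclass{amsart}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Domain of the de Haan--Resnick estimator]{THE DOMAIN OF CONSISTENCY OF THE DE HAAN--RESNICK ESTIMATOR AND MINIMAX ESTIMATION OF OSCILLATING POWER TAILS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo noticed that the de Haan--Resnick estimator, unlike Hill's, can be consistent without regular variation. For independent and identically distributed data, we show that it converges in probability to $c>0$ along every intermediate sequence if and only if both Matuszewska indices of the tail equal $-1/c$. We also settle the case $c=0$. This domain is a union of classes indexed by a concave bound $\omega$ on the oscillation of the tail. For $c$ in a bounded interval and every unbounded $\omega$, the estimator is asymptotically minimax, with the exact constant, among estimators using the same upper order statistics. When $\omega$ varies regularly with index less than one, bounded $\omega$ included, we find the limit of the minimax error probability in its critical window. That limit is attained by a trimmed Hill statistic tuned to the class.
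\end{abstract}

\maketitle

\section{INTRODUCTION AND RESULTS}

A Zipf plot of city sizes or insurance claims is read as a straight line, although it often only winds around one. The usual model supposes that the winding dies out. The logarithms $X_1,\dots,X_n$ of the data are taken to be independent with distribution function $F$, and
\begin{equation}\label{RV}
1-F(\log x)\ \text{ varies regularly at infinity with index } -1/c .
\end{equation}
Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, and let the integers $k=k(n)$ satisfy
\begin{equation}
2\le k<n,\qquad k\to\infty,\qquad k/n\to0. \tag{K}
\end{equation}
The estimators of Hill \cite{hill} and of de Haan and Resnick \cite{hr} are
\[
H_n=\frac1k\sum_{j=1}^k(X_{n-j+1,n}-X_{n-k,n}),\qquad T_n=\frac{X_{n,n}-X_{n-k,n}}{\log k}.
\]

Mason \cite{mason} proved that $H_n\to c\in(0,\infty)$ in probability for every $k$ satisfying (K) exactly when \eqref{RV} holds. De Haan and Resnick showed that \eqref{RV} also makes $T_n$ consistent. Lo \cite{lo} obtained $T_n\to0$ when $F(\log\cdot)$ is in the Gumbel domain of attraction and $F$ is ultimately continuous and strictly increasing. His Remark 1, repeated in \cite[Section 7.1]{lo2}, adds that $T_n$ has a positive limit for a law of Mason which violates \eqref{RV}. So $T_n$ fails to characterize regular variation.

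That failure can be read as an advantage, and it leads to the question studied here. \emph{On which laws exactly is $T_n$ consistent, and can any estimator do better on them?}

The known optimality results for tail indices, such as those of Hall and Welsh \cite{hw}, Drees \cite{drees} and Boucheron and Thomas \cite{bt}, concern subclasses of \eqref{RV}. In those models the logarithmic rate of $T_n$ is poor. Meerschaert and Scheffler \cite{ms} gave another estimator with a logarithmic rate which does not need \eqref{RV}. We know of no earlier description of the domain of $T_n$, and of no minimax theory on that domain. Our results are stated in this section, proved in Section 2 and illustrated in Section 3.

We need some notation. Put
\[
V(t)=\inf\{x:F(x)\ge1-e^{-t}\},\qquad t>0.
\]
A \emph{gauge} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, not identically zero, with $\omega(u)=o(u)$ as $u\to\infty$. For $c\ge0$, let $\mathcal M_c(\omega)$ be the set of all $F$ such that
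\begin{equation}\label{class}
|V(t+u)-V(t)-cu|\le\omega(u)\qquad(t\ge1,\ u\ge0).
\end{equation}
Atoms and gaps in the support are allowed. The exponent $c=c(F)=\lim V(t)/t$ is determined by $F$.

\begin{theorem}\label{t1}
Let $F$ be any distribution function and $0\le c<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T_n\to c$ in probability for every $k$ satisfying (K).
\item[(ii)] $(V(t+u)-V(t))/u\to c$ as $\min(t,u)\to\infty$.
\item[(iii)] $F\in\mathcal M_c(\omega)$ for some gauge $\omega$.
\end{enumerate}
If $c>0$, they are also equivalent to
\begin{enumerate}
\item[(iv)] $1-F(\log x)$ is positive and both its Matuszewska indices equal $-1/c$.
\end{enumerate}
\end{theorem}

Property (ii) is the one that Lo checked in his example, so its sufficiency is implicit in \cite{lo}.

\begin{corollary}\label{c1}
Let $F$ satisfy the conditions of Theorem \ref{t1}, let $k$ satisfy (K), and suppose that $\log k/\log\log n\to\ell\in(0,\infty]$. Then, almost surely,
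\[
\liminf T_n=c,\qquad \limsup T_n=c(1+1/\ell).
\]
\end{corollary}

For a single sequence the domain is larger, and it depends on the sequence. The next theorem covers the two choices made in \cite{lo}, namely $k=[\sqrt n]$ and $k=[(\log n)^\ell]$.

\begin{theorem}\label{t2}
Let $F$ be any distribution function and $0\le c<\infty$.
\begin{enumerate}
\item[(i)] If $T_n\to c$ in probability for one sequence satisfying (K), then $V(t)/t\to c$.
\item[(ii)] If $V(t)/t\to c$, then $T_n\to c$ almost surely for every $k$ satisfying (K) with $\liminf\log k/\log n>0$.
\item[(iii)] The set of $\ell>0$ for which $T_n\to c$ in probability with $k=[(\log n)^\ell]$ is empty, or of the form $\{\ell_0,2\ell_0,3\ell_0,\dots\}$, or equal to $(0,\infty)$. When $c>0$, all these sets occur.
\end{enumerate}
\end{theorem}

We turn to optimality. Fix a gauge $\omega$ and a number $C>0$. For an estimator $\hat c$, put
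\[
\rho_n(\hat c,\delta)=\sup_{0\le c\le C}\ \sup_{F\in\mathcal M_c(\omega)}\mathbb P_F(|\hat c-c|>\delta).
\]
Let $R_{n,k}(\delta)$ be the infimum of $\rho_n(\hat c,\delta)$ over all estimators based on $X_{n-k,n},\dots,X_{n,n}$. Let $R_n(\delta)$ be the infimum over all estimators based on the whole sample. These competitors may be randomized and may depend on $\omega$ and $C$. We write
\[
d_n=\frac{\omega(\log k)}{\log k}.
\]
We shall also use the lower-trimmed Hill statistics of Bladt, Albrecher and Beirlant \cite{bab},
\[
T_{n,m}=\frac1{mM}\sum_{j=1}^m(X_{n-j+1,n}-X_{n-k,n}),\qquad M=1+\sum_{j=m+1}^k\frac1j,\qquad 1\le m\le k.
\]
They join the two estimators compared by Lo. Indeed $T_{n,k}=H_n$, while $T_{n,1}$ is $T_n$ with a harmonic sum in place of $\log k$.

\begin{theorem}\label{t3}
Let $\omega$ be any gauge, let $k$ satisfy (K), and let $0<\eta<1$.
\begin{enumerate}
\item[(i)] $\liminf R_{n,k}((1-\eta)d_n)\ge1/2$. If $\log k\sim\log n$, the same holds for $R_n$.
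\item[(ii)] If $\omega$ is unbounded, then $\rho_n(T_n,(1+\eta)d_n)\to0$.
\item[(iii)] If $\omega$ is bounded, then $\rho_n(T_n,x_nd_n)\to0$ if and only if $x_n\to\infty$.
\item[(iv)] In both cases, $\rho_n(T_{n,m},(1+\eta)d_n)\to0$ whenever $m\to\infty$ and $\log m=o(\log k)$.
\end{enumerate}
\end{theorem}

Thus $T_n$, which involves neither $\omega$ nor $C$, has the optimal rate for every gauge and the optimal constant for every unbounded gauge. With $k=[n/\log n]$ this is so among all estimators.

Our main result describes how the minimax error probability falls from $1/2$ to $0$ near $d_n$. Here $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{t4}
Let the gauge $\omega$ vary regularly at infinity with index $a\in[0,1)$, and let $k$ satisfy (K). For $z>0$, put
\[
L_n=\log k-2\log\frac1{d_n}+\log\frac{2(1-a)^2}{eC^2z^2},\qquad
\delta_n=\frac{\omega(L_n)}{L_n},\qquad
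m=\left[\frac{C^2z^2}{2(1-a)^2d_n^2}\right].
\]
Then
\[
\lim_{n\to\infty}R_{n,k}(\delta_n)=\lim_{n\to\infty}\rho_n(T_{n,m},\delta_n)=1-\Phi(z).
\]
If $k=[n/e-n^{2/3}]$ is taken instead, the same holds with $R_n$ in place of $R_{n,k}$.
\end{theorem}

\begin{corollary}\label{c2}
Under the hypotheses of Theorem \ref{t4}, the least half-length of a fixed-length confidence interval for $c$ with uniform coverage $\Phi(z)$ satisfies
\[
\inf\{\delta:R_{n,k}(\delta)\le1-\Phi(z)\}=\frac{\omega(L_n^*)}{L_n^*},\qquad L_n^*=L_n+o(1).
\]
\end{corollary}

\begin{remark}\rm
Matching a linear statistic with a hardest pair of laws is the method of Huber \cite{huber} and Donoho \cite{donoho}. Drees \cite{drees} used this circle of ideas for tail indices, with the same zero-one loss, and obtained upper and lower bounds under second-order conditions. In Theorem \ref{t4} the two bounds coincide. The reason is that the bias is much larger than the noise, so each law is exposed to only one of the two kinds of error. This also explains why a two-sided interval is governed by a one-sided normal quantile.
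\end{remark}

\section{PROOFS OF THE RESULTS}

Throughout, $h=h_n=\log k$, and $X_i=V(E_i)$ with $E_1,E_2,\dots$ independent standard exponential variables. Put
\[
S_n=E_{n-k,n},\qquad W_j=E_{n-j+1,n}-S_n\quad(1\le j\le k),\qquad \overline W=\frac1m\sum_{j=1}^mW_j.
\]
By R\'enyi's representation, the $W_j$ are independent of $S_n$ and are distributed as a decreasingly ordered standard exponential sample of size $k$. Moreover $W_j=\sum_{i=j}^k\xi_i/i$ with independent standard exponential $\xi_i$. Under (K), $W_1-h$ is asymptotically Gumbel and $\sqrt k(S_n-\log(n/k))$ is asymptotically standard normal. We begin with three lemmas.

\begin{lemma}\label{l1}
Let $k$ satisfy (K), and put
\[
\Delta_n(x,y)=V(\log n+x)-V\bigl(\log(n/k)+y/\sqrt k\bigr).
\]
Then $T_n\to c$ in probability if and only if $\Delta_n(x,y)/h\to c$ for all real $x,y$.
\end{lemma}

\begin{proof}
We have $hT_n=\Delta_n(A_n,B_n)$, where $B_n=\sqrt k(S_n-\log(n/k))$ and $A_n=W_1-h+B_n/\sqrt k$. The pair $(A_n,B_n)$ converges in law to independent Gumbel and normal variables. The function $\Delta_n$ is nondecreasing in $x$ and nonincreasing in $y$, so sufficiency follows from tightness.

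Conversely, the events $\{A_n\ge x,B_n\le y\}$ and $\{A_n\le x,B_n\ge y\}$ have positive limiting probabilities. On the first one $T_n\ge\Delta_n(x,y)/h$, and on the second one $T_n\le\Delta_n(x,y)/h$.
\end{proof}

\begin{lemma}\label{l2}
Let $F\in\mathcal M_c(\omega)$. On the event $\{S_n\ge1\}$,
\begin{equation}\label{path}
|hT_n-cW_1|\le\omega(W_1),\qquad |MT_{n,m}-c\overline W|\le\omega(\overline W).
\end{equation}
If $m\to\infty$ and $m/k\to0$, then $Z_n=\sqrt{m/2}\,(\overline W-M)$ is asymptotically standard normal.
\end{lemma}

\begin{proof}
Apply \eqref{class} with $t=S_n$ and $u=W_j$, and average by Jensen's inequality. This gives \eqref{path}. Next,
\[
\overline W=\frac1m\sum_{i\le m}\xi_i+\sum_{m<i\le k}\frac{\xi_i}i
\]
has mean $M$ and variance $(2+o(1))/m$. All its coefficients are at most $1/m$, so Lyapunov's theorem applies.
\end{proof}

The last lemma builds the laws used in the lower bounds. Derivatives of convex or concave functions are right derivatives.

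\begin{lemma}\label{l3}
Let $s\ge1$ and $0<\delta\le C/3$. Put $c_0=C-\delta$ and $c_\pm=c_0\pm\delta$. Let $\psi$ be convex on $[0,\infty)$, with
\[
\psi(0)=0,\qquad 0\le\psi'\le\delta,\qquad \psi(u)\ge\delta u-\omega(u).
\]
Define
\[
V_\pm(s+u)=c_0u\pm\psi(u)\quad(u\ge0),\qquad V_\pm(t)=c_\pm(t-s)\quad(1\le t\le s),
\]
and $V_\pm(t)=V_\pm(1)+t-1$ for $0<t<1$. Then the law $F_\pm$ of $V_\pm(E_1)$ belongs to $\mathcal M_{c_\pm}(\omega)$.
\end{lemma}

\begin{proof}
The functions $V_\pm$ are continuous and strictly increasing. The derivative of $V_\pm(t)-c_\pm t$ is $0$ on $(1,s)$ and $\mp(\delta-\psi'(t-s))$ on $(s,\infty)$. The function $\delta-\psi'$ is nonnegative and nonincreasing. Hence an increment over an interval of length $u$ in $[1,\infty)$ is at most
\[
\int_0^u(\delta-\psi')=\delta u-\psi(u)\le\omega(u)
\]
in absolute value.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
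That (iii) implies (i) follows from \eqref{path}, since $W_1/h\to1$ and $S_n\to\infty$ in probability.

Assume (i), and let $t_j,u_j\to\infty$. Put $n_j=\lceil e^{t_j+u_j}\rceil$ and $k_j=[e^{u_j}]$. After passing to a subsequence, we may suppose that $n_j$ increases strictly. The sequence $k(n)=k_j$ for $n_j\le n<n_{j+1}$ satisfies (K). Since $\log n_j=t_j+u_j+o(1)$ and $\log(n_j/k_j)=t_j+O(1/k_j)$, we have for large $j$
\[
\Delta_{n_j}(-1,1)\le V(t_j+u_j)-V(t_j)\le\Delta_{n_j}(1,-1).
\]
By Lemma \ref{l1}, the middle term is $(c+o(1))u_j$. Every sequence $(t_j,u_j)$ has such a subsequence, so (ii) holds.

Assume (ii). By monotonicity, $\sup_{t\ge1}(V(t+u)-V(t))$ is finite for each $u$. Given $\varepsilon>0$, choose $\tau\ge1$ such that the ratio in (ii) is within $\varepsilon$ of $c$ when $t,u\ge\tau$. If $u\ge2\tau$, split the interval $[t,t+u]$ at $t+\tau$. We obtain a constant $A_\varepsilon\ge1$ with
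\begin{equation}\label{potter}
|V(t+u)-V(t)-cu|\le A_\varepsilon+\varepsilon u\qquad(t\ge1,\ u\ge0).
\end{equation}
Then $\omega(u)=\inf_{\varepsilon>0}(A_\varepsilon+\varepsilon u)$ is a gauge, and (iii) holds. Conversely, (iii) clearly implies \eqref{potter} for every $\varepsilon$.

Finally, let $c>0$ and $G=-\log(1-F)$. By the Potter-type bounds for Matuszewska indices \cite[Section 2.2]{bgt}, (iv) means that $G$ is finite and that, for every $\varepsilon>0$, there is $A'_\varepsilon$ with
\begin{equation}\label{potter2}
|G(y+x)-G(y)-x/c|\le A'_\varepsilon+\varepsilon x\qquad(x,y\ge0).
\end{equation}
Recall that $V(t)\le x$ if and only if $t\le G(x)$. Under \eqref{potter}, $V$ is unbounded, so $G$ is finite. Also $V(G(x))\le x<V(G(x)+1)$, whence $V(G(x))=x+O(1)$ as $x\to\infty$. Taking $t=G(y)$ and $u=G(y+x)-G(y)$ in \eqref{potter} gives \eqref{potter2} for large $y$, and then for all $y\ge0$ by monotonicity. The converse is obtained in the same way from $G(V(t)-1)<t\le G(V(t))$. \qed

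\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.}
We use two classical facts. First, almost surely, $(E_{n,n}-\log n)/\log\log n$ has lower limit $0$ and upper limit $1$ \cite[Chapter 4]{gal}. Second, let $\Gamma_n$ be the uniform empirical distribution function. If $a_n\downarrow0$ and $na_n/\log\log n\to\infty$, then $\Gamma_n(x)/x\to1$ almost surely, uniformly on $[a_n,1]$ \cite{well}.

Since $k$ eventually exceeds a positive power of $\log n$, the second fact gives $S_n-\log(n/k)\to0$ almost surely. Hence $W_1/h$ has lower limit $1$ and upper limit $1+1/\ell$. In particular $\omega(W_1)=o(h)$, and \eqref{path} concludes. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}.}
(i) Write $v(n)=V(\log n)$ and $n'=[n/k(n)]$, so that $n'\to\infty$. Lemma \ref{l1} gives
\[
v(n)-V(\log(n/k))=(c+o(1))h_n,\qquad V(\log n+1)-v(n)=o(h_n).
\]
Apply the second relation at $n'$, and note that $0\le\log(n/k)-\log n'<1$. For every $\varepsilon>0$ we find $N$ such that
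\[
|v(n)-v(n')-c\log(n/n')|\le\varepsilon(h_n+h_{n'})\qquad(n\ge N).
\]
Sum this inequality along $n,n',n'',\dots$ until the index falls below $N$. As $h_n\le\log(n/n')$, we get $|v(n)-c\log n|\le2\varepsilon\log n+O(1)$. Monotonicity then gives $V(t)/t\to c$.

(ii) As in the preceding proof, $E_{n,n}=\log n+O(\log\log n)$ and $S_n=\log(n/k)+o(1)$ almost surely. Hence $V(E_{n,n})-V(S_n)=ch+o(\log n)$ almost surely, and $\log n=O(h)$.

(iii) Suppose that the set is not empty. By Lemma \ref{l1},
\begin{equation}\label{local}
V(t+1)-V(t)=o(\log t)\qquad(t\to\infty).
\end{equation}
Thus a bounded change of argument alters $V$ by $o(\log t)$. Under \eqref{local}, Lemma \ref{l1} shows that consistency with $k=[(\log n)^\ell]$ is equivalent to
\begin{equation}\label{group}
V(t)-V(t-\ell\log t)=(c\ell+o(1))\log t .
\end{equation}
For real $\ell,\ell'$ and $t'=t-\ell\log t$, we have $t'-\ell'\log t'=t-(\ell+\ell')\log t+o(1)$. Together with \eqref{local}, this shows that the real $\ell$ satisfying \eqref{group} form an additive group. The left side of \eqref{group} is monotone in $\ell$, so this group is $\mathbb R$ if it is dense. Otherwise it is cyclic.

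Now let $c>0$. The whole half-line occurs for $V(t)=ct$. For $\ell_0>0$ and large $t$, take
\[
V(t)=ct+\frac{c\ell_0}{4\pi}\log t\,\sin\theta(t),\qquad \theta(t)=\frac{2\pi}{\ell_0}\int_2^t\frac{du}{\log u}.
\]
Then $V'=c+\frac c2\cos\theta+o(1)$, so $V$ is eventually increasing and \eqref{local} holds. Since $\theta(t)-\theta(t-\ell\log t)\to2\pi\ell/\ell_0$, relation \eqref{group} holds exactly when $\ell/\ell_0$ is an integer.

Lastly, take $V(t)=ct+\frac c2\sqrt t\sin\sqrt t$ for large $t$. The left side of \eqref{group} is then $c\ell(1+\frac14\cos\sqrt t+o(1))\log t$, and the set is empty. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.}
Concavity gives $\omega(w)\le\omega(h)\max(1,w/h)$. By \eqref{path}, on $\{S_n\ge1\}$,
\[
|T_n-c|\le\frac{C|W_1-h|+\omega(h)\max(1,W_1/h)}{h}=d_n(1+o_P(1))+O_P(1/h).
\]
Neither this bound nor the event $\{S_n\ge1\}$ depends on $F$. This proves (ii) and the ``if'' part of (iii). For the ``only if'' part, take $V(t)=Ct$. Then $h(T_n-C)/C$ is asymptotically Gumbel, while $hd_n$ is bounded.

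In (iv) we have $M\sim h$ and $\overline W-M\to0$ in probability. The second inequality in \eqref{path} therefore gives $|T_{n,m}-c|\le d_n(1+o_P(1))$, uniformly in $F$.

For (i), apply Lemma \ref{l3} with
\[
s=\log(n/k)-1,\quad L=h+\sqrt h,\quad \delta=\omega(L)/L,\quad \psi(u)=\max(0,\delta u-\omega(u)).
\]
By concavity $\psi=0$ on $[0,L]$, so $V_+=V_-$ on $[s,s+L]$. With probability tending to one, this interval contains $E_{n-k,n},\dots,E_{n,n}$. The laws of the $k+1$ largest observations under $F_+$ and $F_-$ are thus at total variation distance $o(1)$.

For large $n$ we have $c_+-c_-=2\delta>2(1-\eta)d_n$. An estimator cannot be within $(1-\eta)d_n$ of both exponents, so its two error probabilities add up to at least $1-o(1)$.

For $R_n$, take $s=1$ and $L=\log n+\sqrt{\log n}$. Then $V_+=V_-$ on $(0,1+L]$, and the same argument applies to the whole sample. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}.}
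Write $L=L_n$ and $\delta=\delta_n$. We have $L\sim h$, $\delta\sim d_n\to0$ and $m=[ke^{-L-1}]$. Consequently
\begin{equation}\label{tune}
m\to\infty,\qquad \frac mk\to0,\qquad M=L+2+o(1),\qquad \frac{2(1-a)^2\delta^2ke^{-L-1}}{C^2}\to z^2.
\end{equation}
The monotone density theorem \cite[Theorem 1.7.2]{bgt} gives $u\omega'(u)/\omega(u)\to a$. Hence, locally uniformly in $v$,
\begin{equation}\label{lin}
\delta(L+v)-\omega(L+v)=\delta\{(1-a)v+o(1)\}.
\end{equation}
For both choices of $k$, $\mathbb P(S_n\ge1)\to1$.

\smallskip
\noindent\emph{Step 1: each one-sided error.}
Let $F\in\mathcal M_c(\omega)$ with $c\le C$, and condition on $S_n=s\ge1$. Since $\overline W=M+o_P(1)$, relations \eqref{tune} and \eqref{lin} give
\[
\delta M-\omega(\overline W)=2(1-a)\delta\,(1+o_P(1)).
\]
By \eqref{path}, the event $T_{n,m}>c+\delta$ implies $c(\overline W-M)>\delta M-\omega(\overline W)$. When the right side is positive, $c$ may be replaced by $C$. This implies
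\[
Z_n>\frac{\sqrt{2m}\,(1-a)\delta}{C}\,(1+o_P(1))=z+o_P(1).
\]
In the same way, $T_{n,m}<c-\delta$ implies $Z_n<-z+o_P(1)$. The remainders depend only on the $W_j$. By Lemma \ref{l2}, each of the two conditional error probabilities is at most $1-\Phi(z)+o(1)$, uniformly in $c$, $F$ and $s$.

\smallskip
\noindent\emph{Step 2: one of the two errors is negligible.}
The function $V$ is left continuous, so there is a measure $\mu$ with $\mu[0,w)=V(s+w)-V(s)$. By \eqref{class}, it gives mass at most $C+\omega(1)$ to each interval $[i,i+1)$. The count $N(u)=\#\{j\le k:W_j>u\}$ is binomial with mean $\nu(u)=ke^{-u}$. We have
\[
MT_{n,m}=\frac1m\int\min(N(u),m)\,\mu(du).
\]
Let $\sigma$ be the same expression with $\nu$ in place of $N$. It is not random once $s$ is given. Now
\[
\mathbb E\,|\min(N,m)-\min(\nu,m)|\le
\begin{cases}\sqrt\nu,&\nu\le2m,\\ m\,\mathbb P(N<m)\le4m/\nu,&\nu>2m,\end{cases}
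\]
the last bound being Chebyshev's inequality. Summing over unit intervals gives two geometric series. Thus $\mathbb E|MT_{n,m}-\sigma|=O(m^{-1/2})$, uniformly in $c$, $F$ and $s$.

For large $n$, $\delta M\ge\omega(L)\ge\omega(1)>0$. If $\sigma/M\ge c$, Markov's inequality shows that $T_{n,m}<c-\delta$ has conditional probability $O(m^{-1/2})$. If $\sigma/M<c$, the same is true of $T_{n,m}>c+\delta$. Combining this with Step 1 and integrating over $s$, we obtain
\begin{equation}\label{upper}
\limsup\rho_n(T_{n,m},\delta_n)\le1-\Phi(z).
\end{equation}

\smallskip
\noindent\emph{Step 3: the hardest pair.}
Define the convex, continuously differentiable function
\[
p(v)=(1-a)e^{v-1}\quad(v\le1),\qquad p(v)=(1-a)v\quad(v\ge1).
\]
It satisfies $p(v)\ge(1-a)v$ and $p(v)-p'(v)=(1-a)(v-1)_+$. Put
\[
\psi(u)=\max\bigl\{\delta u-\omega(u),\ \delta\,(p(u-L)-p(-L))\bigr\},\qquad u\ge0.
\]
This function meets the conditions of Lemma \ref{l3}. By \eqref{lin}, $\psi(L+v)/\delta\to p(v)$ locally uniformly. By convexity, also $\psi'(L+v)/\delta\to p'(v)$ locally uniformly.

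Let $b(v)=e^v$ for $v\le0$ and $b(v)=1+v$ for $v\ge0$. Since $\delta u-\omega(u)\le0$ on $[0,L]$ and $\psi'\le\delta$,
\begin{equation}\label{dom}
\psi(L+v)\le\delta b(v),\qquad \psi'(L+v)\le\delta\min(1,b(v))\qquad(v>-L).
\end{equation}

Take $s=\log(n/k)-k^{-1/4}$ under (K), and $s=1$ in the whole-sample case. In both cases $ne^{-s}\sim k$. Let $F_\pm$ be given by Lemma \ref{l3}, and let $P_\pm$ be the law of $\max(X_1,0)/c_0$ under $F_\pm$.

Under (K) we have $\mathbb P(S_n>s)\to1$. On that event the $k+1$ largest observations are positive, and so are functions of the censored sample. In the whole-sample case $F_+=F_-$ on $(-\infty,0]$, so censoring loses no information. It therefore suffices to study tests between $P_+^n$ and $P_-^n$.

Both $P_+$ and $P_-$ have mass $1-e^{-s}$ at $0$. On $(0,\infty)$ their densities are $e^{-s-y+\lambda_\pm(y)}$, where
\[
\lambda_\pm(y)=\pm\frac{\psi(u)}{c_0}-\log\Bigl(1\pm\frac{\psi'(u)}{c_0}\Bigr),\qquad y=u\pm\frac{\psi(u)}{c_0}.
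\]
As $\psi'/c_0\le1/2$, we have $\psi(u)/c_0=|u-y|\le2\psi(y)/c_0$. Put $y=L+v$. Then $|u-y|\le2\delta b(v)/c_0$, and in particular $u\le y+1$ when $v\le0$. With \eqref{dom} and $c_0\to C$, this gives a constant $A$ such that
\begin{equation}\label{score}
|\lambda_\pm(L+v)|\le A\delta b(v),\qquad
\frac{\lambda_\pm(L+v)}{\delta}\to\pm\frac{(1-a)(v-1)_+}{C}.
\end{equation}

\smallskip
\noindent\emph{Step 4: the testing error.}
Fix $0<\theta<1$ and put $I_n=\int(dP_+)^\theta(dP_-)^{1-\theta}$. The error formula for linear interpolation gives
\[
\theta e^{\lambda_+}+(1-\theta)e^{\lambda_-}-e^{\theta\lambda_++(1-\theta)\lambda_-}
=\tfrac12\theta(1-\theta)(\lambda_+-\lambda_-)^2e^{\zeta},
\]
with $\zeta$ between $\lambda_+$ and $\lambda_-$. Therefore
\[
n(1-I_n)=\tfrac12\theta(1-\theta)\,ne^{-s-L}\int_{-L}^\infty(\lambda_+-\lambda_-)^2e^{\zeta}e^{-v}\,dv,
\]
where $\lambda_\pm$ and $\zeta$ are evaluated at $L+v$. By \eqref{score}, for large $n$ the integrand divided by $\delta^2$ is bounded by the integrable function $4A^2b(v)^2e^{b(v)/2-v}$. We have $\int_1^\infty(v-1)^2e^{-v}dv=2/e$. Dominated convergence and \eqref{tune} now yield
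\[
n(1-I_n)\to2\theta(1-\theta)z^2 .
\]

Let $\mathcal L_n=\log(dP_+^n/dP_-^n)$. We have shown that, under $P_-^n$,
\[
\mathbb E\,e^{\theta\mathcal L_n}=I_n^n\to\exp(-2z^2\theta+2z^2\theta^2)\qquad(0<\theta<1).
\]
Convergence of moment generating functions to that of a probability law on an open interval, which need not contain $0$, implies weak convergence \cite{mrs}. So $\mathcal L_n$ is asymptotically normal with mean $-2z^2$ and variance $4z^2$. The least sum of the two error probabilities of a test is then
\[
\mathbb E\min(1,e^{\mathcal L_n})\to2(1-\Phi(z)).
\]

Finally, carry out Steps 3 and 4 with some $z'>z$ in place of $z$. This lowers $L$ by the positive constant $2\log(z'/z)$. By \eqref{lin}, the resulting pair satisfies $c_+-c_->2\delta_n$ for large $n$, where $\delta_n$ still refers to $z$. No estimator can be within $\delta_n$ of both exponents, so the lower limit of the minimax risk is at least $1-\Phi(z')$. Letting $z'\downarrow z$ and using \eqref{upper} completes the proof. \qed

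\medskip
\noindent\textbf{Proof of Corollary \ref{c2}.}
Take $0<z'<z<z''$. By Theorem \ref{t4}, the infimum lies, for large $n$, between the values of $\delta_n$ belonging to $z'$ and to $z''$. The function $\omega(u)/u$ is continuous and nonincreasing. The corresponding values of $L_n$ differ by $2\log(z''/z')$, which is arbitrarily small. \qed

\section{EXAMPLES}

\noindent 1) \textbf{Bounded oscillation.} Let $\omega\equiv D$. Then \eqref{class} says that $V(t)-ct$ stays in an interval of length $D$ for $t\ge1$. For suitable $D$, this covers Mason's law, where $c=1/\log2$. It also covers the geometric laws, and every $F$ for which $e^{x/c}(1-F(x))$ is ultimately bounded away from $0$ and $\infty$. The least half-length at level $\Phi(z)$ is
\[
\frac{D}{\log k-2\log\log k+\log\bigl(2D^2/(eC^2z^2)\bigr)+o(1)} .
\]
The optimal statistic of Theorem \ref{t4} replaces the maximum in $T_n$ by the mean of about $(Cz\log k)^2/(2D^2)$ largest observations.

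\medskip
\noindent 2) \textbf{Growing oscillation.} Let $\omega(u)=Du^a$ with $0<a<1$. The minimax error is equivalent to $D(\log k)^{a-1}$, and $T_n$ attains it without knowledge of $a$ or $D$. Theorem \ref{t4} uses a number $m$ of order $(\log k)^{2-2a}$.

\medskip
\noindent 3) \textbf{The case $c=0$.} If $F(\log\cdot)$ is in the Gumbel domain, then $V(t+1)-V(t)\to0$, and Theorem \ref{t1}(ii) holds with $c=0$. So the consistency result of \cite{lo} needs no continuity or strict monotonicity. The Gumbel hypothesis is not necessary either. For a Poisson law, $V$ has unit jumps, so that hypothesis fails. But the distances between the jumps tend to infinity, and Theorem \ref{t1}(ii) still holds with $c=0$.

\medskip
\noindent 4) \textbf{Comparison with Hill's estimator.} For $c>0$, every class $\mathcal M_c(\omega)$ contains the law with $V(t)=ct+\varepsilon\sin t$ once $\varepsilon>0$ is small enough. This law violates \eqref{RV}. By Mason's theorem, there is thus no such class on which $H_n$ is consistent for all sequences satisfying (K).

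\medskip
\noindent 5) \textbf{Dependence on $k$.} The periodic example in the proof of Theorem \ref{t2}, with $\ell_0=1$, makes $T_n$ consistent for $k=[\log n]$ and $k=[(\log n)^2]$, but not for $k=[(\log n)^{3/2}]$.

\section{CONCLUSIONS}

Lo's remark about Mason's law points to the natural model for the de Haan--Resnick estimator. For $c>0$, its domain of consistency consists of the tails whose two Matuszewska indices equal $-1/c$. On the classes which make up this domain, its slow rate cannot be improved. When the oscillation bound is unbounded, its constant cannot be improved either. Averaging a few of the largest observations gives the optimal constant for every gauge.

Theorem \ref{t4} goes further and identifies the minimax error probability itself. It requires a regularly varying gauge of index less than one, and its estimator is tuned with $\omega$ and $C$. For other gauges we have proved only the first-order statements of Theorem \ref{t3}. We have not treated other loss functions or dependent observations.

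\end{document}
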